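\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bal}{\boldsymbol{\alpha}}
\newcommand{\Bone}{{\bm 1}}
\newcommand{\tF}{{\rm F}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mLs}{\mathcal{L}_{\rm S}}
\DeclareMathOperator{\softmax}{softmax}

\title{A Bias Perturbation Proof of the Layer Separation Bound\\ for Cross-Entropy Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Liu, Ng and Gu that the cross-entropy loss of a deep network is at most a constant times its layer separation loss. For each sample, any choice of auxiliary variables is the exact forward pass of the same network with shifted biases. The theorem therefore follows from the Lipschitz continuity of the loss in the biases and one application of the Cauchy--Schwarz inequality. The proof needs no derivatives and no recursion for the hidden layer errors, and it covers fully connected and convolutional networks together. It also gives a smaller constant, which we show to be optimal. A separate short argument recovers the decreasing property of the associated alternating minimization algorithms.
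\end{abstract}

\section{Introduction}\label{sec:intro}
A neural network classifier $\phi(\cdot;\theta)$ is usually fitted to samples $\bx_1,\dots,\bx_N$ with one-hot labels $\bal_1,\dots,\bal_N$ by minimizing the cross-entropy loss
\begin{equation}\label{eq:ce}
\mL=-\frac1N\sum_{n=1}^N\bal_n^\top\ln\softmax\big(\phi(\bx_n;\theta)\big),
\end{equation}
in which all the layers are nested inside one another.

The method of auxiliary coordinates of Carreira-Perpi\~n\'an and Wang \cite{CW} removes the nesting. It makes the hidden states free variables and penalizes the residuals of the layer equations. With fixed penalty weights, however, a small penalized loss need not mean a small original loss. For least squares problems, Liu, Gu and Ng \cite{LGN} overcame this by weighting each penalty with the squared norms of the later weight matrices; see \cite{LG} for an extension to second-order differential equations. Liu, Ng and Gu \cite{LNG} then constructed such a \emph{layer separation loss} $\mLs$ for \eqref{eq:ce}. Their main result \cite[Theorem~3.1]{LNG} states that, for a network of depth $L$ with a $B$-Lipschitz activation,
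\begin{equation}\label{eq:source}
\mL\le C_B\sqrt{L-1}\,\mLs,\qquad C_B=\max\{\sqrt2,\,2B,\,2B^{L-1}\}.
\end{equation}

The only proof of \eqref{eq:source} that we know is the one in \cite{LNG}, which builds on that of \cite[Theorem~1]{LGN}. It first obtains a Lipschitz bound for the cross-entropy from the Jacobian of the softmax and the mean value theorem. This bound is extended to the vector of sample losses and used to split $\mL^2$ into a surrogate term and an output error. The output error is estimated by deriving and unrolling a recursive inequality for the distances between the true and the auxiliary hidden states. The resulting sum is finally squared and compared with the penalties.

Our proof never compares hidden states. It rests on an identity. Let $f_n(b)$ be the loss of the $n$-th sample as a function of the biases $b=(b_1,\dots,b_{L-1})$, let $r^{n}=(r_1^n,\dots,r_{L-1}^n)$ be the layer residuals of that sample, and let $\omega_l$ be the penalty weights. Then
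\begin{equation}\label{eq:identity}
\mL=\frac1N\sum_{n=1}^Nf_n(b),\qquad
\mLs^2=\frac1N\sum_{n=1}^N\Big(f_n(b-r^n)^2+\sum_{l=1}^{L-1}\omega_l\|r_l^n\|_2^2\Big).
\end{equation}
So the two losses involve the same scalar function at two points. Its Lipschitz constant in $b_l$ can be read off from the network, and a single Cauchy--Schwarz inequality finishes the proof. This gives \eqref{eq:source} with the smaller constant $(1+2\sum_{k=1}^{L-1}B^{2k})^{1/2}$.

The ingredients have precedents. Viewing an inexact computation as an exact one with perturbed data is the principle of backward error analysis \cite{Wilkinson}. For the penalized losses of predictive coding, Goemaere et al.\ \cite[Section~4.1]{ePC} make the same change of variables from states to residuals as in \eqref{eq:identity}, in order to speed up the optimization. Meulemans et al.\ \cite[Section~2]{LCP} regard the residual as an additive control, and bound a Lipschitz loss by its norm under a strong convexity assumption. Multiplying the Lipschitz constants of the layers is standard \cite{Szegedy}, and removing local errors one at a time is familiar from the analysis of one-step methods for differential equations \cite{HNW}. Our proof of Lemma~\ref{lem:lip} is the usual argument that an order preserving map which commutes with adding constants is nonexpansive \cite{CT}. Our contribution is to combine these ideas into a proof of \eqref{eq:source} and to identify the best constant. None of the cited results is assumed below.

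Section~\ref{sec:prelim} contains the one estimate on the cross-entropy that we need. Section~\ref{sec:fnn} treats fully connected neural networks (FNNs). The proof of \eqref{eq:source} is complete at the end of Section~\ref{sec:model}, and the two subsections after it concern the optimality of the constant and the decreasing property \cite[Theorem~3.4]{LNG}. Section~\ref{sec:cnn} obtains convolutional neural networks (CNNs) as a special case, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}
Let $J\ge2$ be the number of classes. If the one-hot label $\bal\in\R^J$ has its $1$ in position $y$, then the cross-entropy of $\bz\in\R^J$ is
\begin{equation}\label{eq:ell}
\ell(\bz,\bal)=-\bal^\top\ln\softmax(\bz)=\ln\sum_{j=1}^Je^{z_j-z_y}.
\end{equation}
Lipschitz constants refer to the Euclidean norm $\|\cdot\|_2$ for vectors and to the Frobenius norm $\|\cdot\|_\tF$ for matrices. We write $\Bone$ for an all-one column vector.

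\begin{lemma}\label{lem:lip}
The function $\ell(\cdot,\bal)$ is $\sqrt2$-Lipschitz.
\end{lemma}
\begin{proof}
Replacing $\bz$ by $\bz+\bh$ raises the $j$-th exponent in \eqref{eq:ell} by $h_j-h_y\le\sqrt2\|\bh\|_2$. Hence $\ell(\bz+\bh,\bal)\le\ell(\bz,\bal)+\sqrt2\|\bh\|_2$ for all $\bz$ and $\bh$.
\end{proof}

\section{Fully connected neural network}\label{sec:fnn}
Consider a network of depth $L\ge2$,
\begin{equation}\label{eq:fnn}
\phi(\bx;\theta)=W_L\,\sigma\big(W_{L-1}\sigma(\cdots\sigma(W_1\bx+b_1)\cdots)+b_{L-1}\big),
\end{equation}
where $W_l\in\R^{m_l\times m_{l-1}}$, $b_l\in\R^{m_l}$, $m_L=J$, and $\sigma:\R\to\R$ acts on each entry. The hidden widths $m_1,\dots,m_{L-1}$ are equal in \cite[Section~3]{LNG}, but we allow them to differ. Put $X=[\bx_1~\dots~\bx_N]$, and let $\mL$ be the loss \eqref{eq:ce}.

\subsection{Layer separation model with auxiliary variables}\label{sec:model}
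The auxiliary variables are arbitrary matrices $c_l\in\R^{m_l\times N}$, $1\le l\le L-1$. Their residuals are
\begin{equation}\label{eq:res}
r_1=W_1X+b_1\Bone^\top-c_1,\qquad r_l=W_l\sigma(c_{l-1})+b_l\Bone^\top-c_l\quad(2\le l\le L-1).
\end{equation}
Let $c_l^n$ and $r_l^n$ be the $n$-th columns of $c_l$ and $r_l$, and let $\Theta=\{W_l,b_l,c_l\}$. The layer separation loss of \cite{LNG}, written sample by sample, is $\mLs=(S(\Theta)/N)^{1/2}$, where
\begin{equation}\label{eq:S}
S(\Theta)=\sum_{n=1}^N\Big(\ell\big(W_L\sigma(c_{L-1}^n),\bal_n\big)^2+\sum_{l=1}^{L-1}\omega_l\|r_l^n\|_2^2\Big),
\qquad\omega_l=\prod_{j=l+1}^L\|W_j\|_\tF^2 .
\end{equation}

The next theorem contains \cite[Theorem~3.1]{LNG}.

\begin{theorem}\label{thm:main}
Let $\sigma$ be $B$-Lipschitz with $B>0$, and put $\kappa_L(B)=\big(1+2\sum_{k=1}^{L-1}B^{2k}\big)^{1/2}$. Then, for all weights, biases and auxiliary variables,
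\begin{equation}\label{eq:main}
\mL\le\kappa_L(B)\,\mLs\le C_B\sqrt{L-1}\,\mLs,
\end{equation}
where $C_B=\max\{\sqrt2,2B,2B^{L-1}\}$.
\end{theorem}
\begin{proof}
Fix the weights, and write $f_n(b)=\ell(\phi(\bx_n;\theta),\bal_n)$ as a function of $b=(b_1,\dots,b_{L-1})$. After $b_l$ is added, the signal passes through the $B\|W_j\|_\tF$-Lipschitz maps $u\mapsto W_j\sigma(u)+b_j$ for $l<j\le L$ (with $b_L=0$), and then through $\ell(\cdot,\bal_n)$. By Lemma~\ref{lem:lip}, $f_n$ is therefore $\sqrt2B^{L-l}\sqrt{\omega_l}$-Lipschitz in $b_l$, whatever the other biases are.

By \eqref{eq:res}, we have $c_1^n=W_1\bx_n+(b_1-r_1^n)$ and $c_l^n=W_l\sigma(c_{l-1}^n)+(b_l-r_l^n)$. This is the forward pass of $\bx_n$ with the biases $b-r^n$, where $r^n=(r_1^n,\dots,r_{L-1}^n)$. So the cross-entropy in \eqref{eq:S} equals $f_n(b-r^n)$. Changing one bias at a time, and then applying the Cauchy--Schwarz inequality to all $NL$ products, we get
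\[
N\mL=\sum_{n=1}^Nf_n(b)
\le\sum_{n=1}^N\Big(1\cdot f_n(b-r^n)+\sum_{l=1}^{L-1}\sqrt2B^{L-l}\cdot\sqrt{\omega_l}\,\|r_l^n\|_2\Big)
\le\sqrt N\,\kappa_L(B)\,S(\Theta)^{1/2}.
\]
This is the first inequality. For the second, each of the $L$ summands $1,2B^2,\dots,2B^{2L-2}$ of $\kappa_L(B)^2$ is at most $C_B^2/2$, and $L/2\le L-1$.
\end{proof}

\subsection{Optimality of the constant}
For $B=1$, as for ReLU and $\tanh$, Theorem~\ref{thm:main} replaces $2\sqrt{L-1}$ by $\sqrt{2L-1}$. For $B<1$ we have $\kappa_L(B)^2<(1+B^2)/(1-B^2)$, so the constant stays bounded as the depth grows. This gain comes from using the Cauchy--Schwarz inequality only once, and the estimates of \cite{LNG} could be rearranged to give it too. We now show that no further gain is possible, for any activation.

\begin{proposition}\label{prop:sharp}
Let $B>0$ be the smallest Lipschitz constant of $\sigma$, and let all hidden widths be at least $2$. Then $\kappa_L(B)$ cannot be replaced by a smaller number in the first inequality of \eqref{eq:main}, even for $N=1$.
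\end{proposition}
\begin{proof}
Since $\sigma$ is absolutely continuous, $B$ is the supremum of $|\sigma'(z)|$ over the points where the derivative exists. Fix such a point $z$ with $\beta=\sigma'(z)\ne0$. It suffices to make $\mL/\mLs$ approach $\kappa:=\kappa_L(|\beta|)$. Define $s_{L-1},\dots,s_0$ by
\[
\sqrt2\,\beta s_{L-1}=1,\qquad \beta s_{l-1}-s_l=\sqrt2\,\beta^{L-l}\quad(1\le l\le L-1).
\]
Multiplying the $l$-th relation by $\sqrt2\beta^{L-l}$ and summing gives $\sqrt2\beta^Ls_0=\kappa^2$.

Let $v=(-1,1,0,\dots,0)^\top/\sqrt2$, of whichever size is needed. Then $v^\top\sigma(z\Bone+sv)=\beta s+o(s)$ as $s\to0$. Take one sample, in class $1$. For $\varepsilon,t>0$ set
\begin{gather*}
W_1=0,\quad b_1=z\Bone+\varepsilon\beta s_0v,\qquad W_l=vv^\top,\quad b_l=z\Bone\quad(2\le l\le L-1),\\
W_L=t\varepsilon^{-1}vv^\top,\qquad c_l=z\Bone+\varepsilon s_lv\quad(1\le l\le L-1).
\end{gather*}
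Then $\omega_l=t^2/\varepsilon^2$ for every $l$. As $\varepsilon\to0$,
\[
\phi(\bx_1;\theta)\to t\beta^Ls_0v=\frac{t\kappa^2v}{\sqrt2},\qquad
W_L\sigma(c_{L-1})\to\frac{tv}{\sqrt2},\qquad
\omega_l\|r_l\|_2^2\to2t^2\beta^{2(L-l)}.
\]
Moreover, $\ell(av/\sqrt2,\bal_1)=\ln(1+e^a+(J-2)e^{a/2})=a+o(1)$ as $a\to\infty$. Letting first $\varepsilon\to0$ and then $t\to\infty$, we obtain $\mL/t\to\kappa^2$ and $\mLs/t\to\kappa$.
\end{proof}

\subsection{Analysis of the algorithm}
This subsection is independent of Theorem~\ref{thm:main}. One sweep of the algorithm in \cite[Section~3.2]{LNG} turns $\Theta^k$ into $\Theta^{k+1}$ as follows. It takes a gradient step for $S$ in $W_L$ with learning rate $\tau_L^k$. Then, for $l=L-1,\dots,1$, it takes a gradient step in $c_l$ with learning rate $\tau_l^k$, minimizes $S$ over $W_l$, and minimizes $S$ over $b_l$. Let $\mathcal B_R$ be the compact convex set of all $\Theta$ whose blocks $W_l,b_l,c_l$ have Frobenius norm at most $R$.

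We first show that compactness can replace the term-by-term estimates in the proof of \cite[Lemma~3.3]{LNG}.

\begin{lemma}\label{lem:smooth}
Let $\sigma\in C^2(\R)$ with $\sigma,\sigma',\sigma''$ bounded, and let $R>0$. There are $C_1,\dots,C_L>0$ such that, whenever the other blocks are fixed with norm at most $R$,
\begin{enumerate}
\item[(i)] $\nabla_{c_l}S$ is $C_l$-Lipschitz in $c_l$ on all of $\R^{m_l\times N}$, for $1\le l\le L-1$;
\item[(ii)] $\nabla_{W_L}S$ is $C_L$-Lipschitz in $W_L$ on the ball $\|W_L\|_\tF\le R$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $S$ is $C^2$, so its Hessian is bounded on $\mathcal B_R$. This gives (ii). For (i), write $S=G(\sigma(c_l))+\omega_l\|r_l\|_\tF^2$, where $G(U)$ is a $C^2$ function of $U$ and of the blocks other than $c_l$. With $\odot$ the entrywise product,
\[
\nabla_{c_l}S=\nabla G(\sigma(c_l))\odot\sigma'(c_l)-2\omega_lr_l .
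\]
Since $\sigma(c_l)$ stays in a compact cube, both factors of the product are bounded and Lipschitz in $c_l$, uniformly in the other blocks. Hence so is the product. The last term is $2\omega_l$-Lipschitz in $c_l$, and $\omega_l\le R^{2(L-l)}$.
\end{proof}

\begin{remark}
In \cite{LNG}, part (ii) is displayed for all $W_L$, but the hypothesis there bounds $W_L$ by $R$ and the constant depends on $R$. The restriction to the ball is needed. For $J=3$, class $1$ and $\bz=(0,t+s,t-s)^\top$, the second derivative of $\ell^2$ in $s$ at $s=0$ is $4e^t\ln(1+2e^t)/(1+2e^t)$, which is unbounded in $t$. Unlike the proof in \cite{LNG}, ours gives no formulas for the $C_l$, but the next theorem applies to any valid choice of them.
\end{remark}

\begin{theorem}[{\cite[Theorem~3.4]{LNG}}]\label{thm:descent}
Let $\sigma$, $R$ and $C_1,\dots,C_L$ be as in Lemma~\ref{lem:smooth}. If the iterates $\Theta^k$ lie in $\mathcal B_R$ and $0<\tau_l^k\le2/C_l$, then $S(\Theta^{k+1})\le S(\Theta^k)$ for all $k\ge0$.
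\end{theorem}
\begin{proof}
Each block changes once in a sweep, so all intermediate points, and the segments joining them, lie in $\mathcal B_R$. A minimization step cannot increase $S$. For a gradient step in a block $x$, with gradient $g$, constant $C$ and learning rate $\tau\le2/C$, we have
\[
S(x-\tau g)-S(x)=-\int_0^\tau\langle\nabla_xS(x-tg),g\rangle_\tF\,{\rm d}t
\le-\|g\|_\tF^2\int_0^\tau(1-Ct)\,{\rm d}t\le0.\qedhere
\]
\end{proof}

\section{Convolutional neural network}\label{sec:cnn}
The CNN of \cite[Section~4]{LNG} acts on vectorized images. It begins with $L_1\ge1$ layers $u\mapsto P_l\sigma(K_lu+b_l)$, where $K_l$ is a convolution matrix and $P_l$ is a fixed pooling matrix. These are followed by an FNN of depth $L_2\ge2$ with weights $\hat W_l$ and biases $\hat b_l$. Absorbing each pooling matrix into the next layer turns this network into \eqref{eq:fnn}, with $L=L_1+L_2$, biases $(b_1,\dots,b_{L_1},\hat b_1,\dots,\hat b_{L_2-1})$, and
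\begin{equation}\label{eq:sub}
(W_1,\dots,W_L)=\big(K_1,\ K_2P_1,\ \dots,\ K_{L_1}P_{L_1-1},\ \hat W_1P_{L_1},\ \hat W_2,\ \dots,\ \hat W_{L_2}\big).
\end{equation}

The layer separation loss for the CNN is $\mLs^{\rm CNN}=(T/N)^{1/2}$. Here $T$ has the form \eqref{eq:S}, with auxiliary variables $(c_1,\dots,c_{L_1},\hat c_1,\dots,\hat c_{L_2-1})$ and residuals \eqref{eq:res}. The penalty weights attached in \cite{LNG} to $c_l$ and $\hat c_l$ are, respectively,
\begin{equation}\label{eq:cnnweights}
\Big(\prod_{j=l+1}^{L_1}\|K_jP_{j-1}\|_\tF^2\Big)\|\hat W_1P_{L_1}\|_\tF^2\prod_{j=2}^{L_2}\|\hat W_j\|_\tF^2
\qquad\text{and}\qquad\prod_{j=l+1}^{L_2}\|\hat W_j\|_\tF^2 .
\end{equation}
The following result contains \cite[Theorem~4.1]{LNG}, whose proof is omitted there.

\begin{theorem}\label{thm:cnn}
Let $\sigma$ be $B$-Lipschitz with $B>0$. For all parameters and auxiliary variables, the cross-entropy loss of the CNN satisfies
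\[
\mL\le\kappa_{L_1+L_2}(B)\,\mLs^{\rm CNN}\le\max\{\sqrt2,2B,2B^{L_1+L_2-1}\}\sqrt{L_1+L_2-1}\;\mLs^{\rm CNN}.
\]
\end{theorem}
\begin{proof}
Under \eqref{eq:sub}, the weights \eqref{eq:cnnweights} are $\omega_l$ and $\omega_{L_1+l}$. Thus $T=S$, and Theorem~\ref{thm:main} applies.
\end{proof}

The decreasing property \cite[Theorem~4.2]{LNG} also carries over. The CNN algorithm updates each block once per sweep. It takes gradient steps in $\hat W_{L_2}=W_L$ and in the auxiliary variables, and it minimizes $T$ over each of the other blocks. If the CNN parameters have norm at most $R$, then the matrices \eqref{eq:sub} have norm at most $R\max_l\{1,\|P_l\|_\tF\}$. Lemma~\ref{lem:smooth} with this radius supplies the Lipschitz constants, and the proof of Theorem~\ref{thm:descent} applies unchanged.

\section{Conclusion}\label{sec:conclusion}
The layer separation bound expresses the Lipschitz continuity of the sample loss in the biases. The residuals are shifts of the biases, and the adaptive weight $\omega_l$ is, up to the factor $2B^{2(L-l)}$, the square of a Lipschitz constant for the $l$-th bias. This gives one short proof for FNNs and CNNs, and the optimal constant for FNNs. We have not determined whether the constant can be lowered when the matrices are restricted to convolution and pooling form.

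\end{document}
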